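# A Simpler Proof of Better Incentives for Proof-of-Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliwinski and Wattenhofer proposed a block DAG in which each timely block earns $b$, minus $c$ for each block it competes with. Their main theorem says that deviating from the protocol lowers both the amount and the share of the deviator's rewards. We give a simpler, self-contained proof. We keep their round model and assumptions: fewer than one block is expected per round, and rounds with exactly one honest block outpace adversarial blocks by a constant factor.

For staleness parameter $p$ and a period of $T\ge p$ rounds, the conclusion fails with probability $O(T)e^{-\Omega(\min\{p,\,b/(cp)\})}$. It covers every deviation that changes the past of a block in the period, with each penalty counted in the period of the earlier of its two blocks. The proof needs no external consensus theorem. It uses the Chernoff bound, one invariant of the chain selection rule, and a count of pairs of blocks.

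## 1 Introduction

Bitcoin [9] pays its miners in the hope that payment will keep them honest. Eyal and Sirer [2] showed that this hope can fail, since a minority may raise its share of the rewards by publishing blocks late. An incentive scheme therefore needs a proof that covers all strategies, and it helps if that proof is easy to check.

Sliwinski and Wattenhofer [11] designed a scheme for this purpose. Their main result [11, Theorem 17] is that, up to a negligible probability, an adversary who deviates loses in both absolute and relative terms. Their proof imports the Fresh Block Lemma from the analysis of the GHOST rule by Kiayias and Panagiotakos [6]. It adds separate probabilistic arguments for stale blocks and conflict sets, and a proof that rewards become final.

### 1.1 Blockchain Game

In the game of [11], a block may reference many earlier blocks. Two blocks compete if neither can be reached from the other, and both are then fined. A block that enters the main chain too late is stale, and it neither earns rewards nor causes fines. Because fines are symmetric, provoking one should hurt a minority more than a majority. The work lies in showing that the adversary cannot escape this symmetry by making honest blocks stale.

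### 1.2 Our Contribution

We reprove the theorem for the same protocol, rewards, action space and mining assumptions. Three things make the proof simpler.

- **One invariant replaces the imported analysis of GHOST.** Lemma 4 bounds the lead of a main-chain block over its siblings. Fresh blocks follow in a paragraph.
- **Probability is used once.** We condition on one event about the number of blocks mined per round. The rest is deterministic, so the same event serves all strategies.
- **Conflict sets are bounded by pigeonhole.** A non-stale block is incomparable with fewer than $p$ main-chain blocks, so competing blocks are close in time. No finality lemma is needed.

The statement in [11] is informal, and Theorem 11 makes it precise. We compare a deviating run with the run in which everyone follows the protocol and the same hash queries succeed. The loss is strict if the deviation changes the past of some block in the period considered. This qualification is needed, because a delay that no miner notices costs nothing. As in [11], the theorem concerns block rewards and leaves out transaction fees.

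### 1.3 Intuitive Overview

Section 2 sets up the model and the event on which we condition. Section 3 shows that the main chain regularly gains an honest block that it never loses. Section 4 uses these blocks as a clock to control staleness and conflicts, and then compares the two runs. Section 5 discusses earlier work. The longer proofs are in the appendix.

## 2 Model and Preliminaries

### 2.1 Rounds and Players

The model is that of [11]. In each round $t=1,2,\dots$, an honest player receives messages, mines on what it has received, and broadcasts. Broadcasts arrive in the next round. Honest players relay all blocks they receive.

The deviating players form a single *adversary*. It can build on its own blocks without delay. It sees the honest blocks of a round only after finishing its own mining in that round.

### 2.2 Blocks and the DAG

The *genesis* block counts as an honest block of round $0$ and earns nothing. Every other block references at least one existing block. The set $\mathit{past}(B)$ consists of $B$ and all blocks reachable from it by references. A player accepts a block only together with its past. Two blocks are *comparable* if one is in the past of the other.

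By the timing rules, $\mathit{past}(B)$ contains no block from a later round than $B$. Moreover, two distinct blocks of the same round can be comparable only if both are adversarial.

### 2.3 Mining

Each player has a fixed number of hash queries per round. Each query independently yields a block with the same probability. In one round, the honest players mine $\alpha>0$ blocks in expectation and the adversary mines $\beta$.

An honest block is *solo* if it is the only honest block of its round. Let $\alpha'$ be the probability that a round has a solo block. As in [11], we assume throughout that
$$\alpha'\ge(1+\epsilon)\beta\quad\text{for some }\epsilon>0,\qquad\text{and}\qquad\alpha+\beta<1 .$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on these rates.

We draw the outcomes of all queries in advance and call the result the *schedule*. Blocks in different runs with the same schedule are identified through the queries that produce them.

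**Definition 1 (Good Schedule).** Fix positive integers $\Delta$ and $N$. A schedule is *good* if, for every $0\le s\le N$:

- **(G1)** for every $t\ge s+\Delta$, rounds $s+1,\dots,t$ contain more solo blocks than adversarial blocks;
- **(G2)** rounds $s+1,\dots,s+\Delta$ contain at most $2\Delta$ blocks.

**Lemma 2.** *The schedule is good except with probability $O(N)e^{-\Omega(\Delta)}$.*

*Proof.* In $\ell$ rounds, the numbers of solo and adversarial blocks are binomial with means $\alpha'\ell$ and $\beta\ell$. By the Chernoff bound, they lie strictly above and strictly below $(\alpha'+\beta)\ell/2$, respectively, except with probability $2e^{-\Omega(\ell)}$. The number of blocks in $\Delta$ rounds has mean less than $\Delta$, so it exceeds $2\Delta$ with probability at most $e^{-\Delta/3}$. Sum over $\ell\ge\Delta$ and $s\le N$. ∎

### 2.4 Action Space

The adversary chooses the contents and references of its blocks. It also chooses when to send each block, if ever, and to whom. A query that it leaves unused is treated as spent on a block that is never sent. We even allow the adversary to know the schedule.

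## 3 The Block DAG

The protocol tells a miner to reference every unreferenced block it knows and to broadcast at once.

Each block $B$ other than genesis has a *parent* $P(B)\in\mathit{past}(B)$, specified below. The terms *child*, *ancestor* and *descendant* refer to the resulting tree. A block counts as its own ancestor and descendant. We write $D$ for distance in this tree and $\mathit{LCA}$ for the lowest common ancestor.

For a set $V$ of blocks, the *weight* $w_V(X)$ is the number of descendants of $X$ in $V$. A *main chain* of $V$ starts at genesis and repeatedly moves to a heaviest child in $V$, until there is no child in $V$. This is the GHOST rule [12], and we allow arbitrary tie-breaking. The parent $P(B)$ is the end of a main chain of $\mathit{past}(B)\setminus\{B\}$.

**Definition 3 (View).** A *view of round $t$* is a set of blocks mined before round $t$ that contains all honest blocks mined before round $t$, and contains the past of each of its members.

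The blocks accepted by an honest player at the start of round $t$ form a view of round $t$. If that player mines $Z$ in this round, the view is $\mathit{past}(Z)\setminus\{Z\}$.

Let $\tau(B)$ be the round of the last honest ancestor of $B$. For a finite set $V$, let $\mathrm{solo}_V(s)$ and $\mathrm{adv}_V(s)$ count its solo and adversarial blocks mined after round $s$. Define
$$g_V(B)=\min_{0\le s\le\tau(B)}\bigl(\mathrm{solo}_V(s)-\mathrm{adv}_V(s)\bigr).$$
This is the worst honest surplus over a time interval that reaches back to round $\tau(B)+1$ or further. The next lemma says that a positive surplus shows up as a lead in weight. It holds for every schedule.

**Lemma 4 (Lead).** *Let $V$ be a view, and let $H$ be the set of its most recently mined honest blocks (all those of the latest round that has any). Let $B$ lie on a main chain of $V$, with $g_V(B)>0$. Then $B$ has a child $X$ that is an ancestor of every block of $H$ and satisfies*
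$$w_V(X)-w_V(Y)\ge g_V(B)\quad\text{for every other child }Y\text{ of }B,\text{ in }V\text{ or not}.$$
*In particular, $X$ is the next block of that main chain.*

The appendix proves this by induction on the view. It yields the form of the Fresh Block Lemma that we need.

**Lemma 5 (Fresh Blocks).** *Suppose the schedule is good. For every $0\le r\le N$ there is an honest block $F_r$, mined in one of the rounds $r+1,\dots,r+\Delta$, that lies on every main chain of every view of every round $t>r+\Delta$.*

*Proof.* Let $V$ be a view of round $t>r+\Delta$. It contains all solo blocks mined before round $t$, and no block mined in round $t$ or later. So (G1) gives $g_V(B)>0$ whenever $\tau(B)\le r$. By Lemma 4, a main chain of $V$ therefore continues until it reaches a first honest block $F$ mined after round $r$, and $F$ is an ancestor of every block of $H$.

Thus $F$ is the first honest block mined after round $r$ on the path from genesis to any block of $H$. Since $H$ depends only on $t$, so does $F$. Passing from $t$ to $t+1$ does not change $F$: either $H$ stays the same, or the new $H$ consists of blocks extending main chains of views of round $t$, which all contain $F$. Taking $t=r+\Delta+1$ shows that $F$ was mined by round $r+\Delta$. ∎

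## 4 Reward Schemes

The scheme has an integer parameter $p\ge1$, a base reward $b>0$ and a penalty $c>0$. We study the blocks mined in rounds $1,\dots,T$, where $T\ge p$, and call these rounds the *period*. Set
$$\lambda=\min\Bigl\{p,\frac{b}{cp}\Bigr\},\qquad\Delta=\lfloor\lambda/16\rfloor,\qquad N=T+2p\Delta .$$
We may assume $\lambda\ge16$, since otherwise our probability bound is vacuous.

Throughout this section, the schedule is good and $A$ is the end of a main chain of a view of some round after $T+p^2$. Since $T+p^2\ge N+\Delta$, this chain contains all of $F_0,\dots,F_N$. We call it *the chain*.

### 4.1 Stale Blocks

The following is the recursive rule of [11, Algorithm 3], written out.

**Definition 6 (Stale Blocks).** For $B\in\mathit{past}(A)$, let $M(B)$ be the first block of the chain that has $B$ in its past. The block $B$ is *stale* if
$$D\bigl(\mathit{LCA}(B,M(B)),\,M(B)\bigr)>p .$$
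The non-stale blocks of $\mathit{past}(A)$ form the set $\bar S_A$.

Call a block of round $r$ *prompt* if it descends from the end of a main chain of a view of round $r$ and lies in the past of every honest block of a later round. Honest blocks are prompt. A prompt block is caught between two nearby fresh blocks, which gives the next lemma.

**Lemma 7 (Prompt Blocks Are Not Stale).** *Every prompt block of the period belongs to $\bar S_A$.*

See the appendix for the proof.

### 4.2 Penalizing Deviations

**Definition 8 (Rewards [11]).** A *conflict* is an unordered pair of incomparable blocks of $\bar S_A$. Let $X_A(B)$ be the set of blocks in conflict with $B$. The reward of $B$ is
$$\mathcal R_A(B)=\begin{cases}b-c\,|X_A(B)|&\text{if }B\in\bar S_A\text{ and }D(A,\mathit{LCA}(A,B))>2p,\\0&\text{otherwise.}\end{cases}$$

To speak of shares, we need the total reward to be positive. The next lemma, also proved in the appendix, ensures this.

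**Lemma 9 (Rewards Are Positive).** *Every block $B\in\bar S_A$ of the period satisfies $D(A,\mathit{LCA}(A,B))>2p$ and $|X_A(B)|<b/(2c)$.*

**Definition 10 (Payoffs).** The adversary's payoff $u$ and the honest players' total payoff $v$ are computed as follows. Each block of the period in $\bar S_A$ earns $b$ for its miner. Each conflict involving a block of the period costs each of its two blocks $c$.

Suppose the deviation is over by round $T$: the adversary has broadcast or abandoned all its withheld blocks, and it follows the protocol afterwards. Then no conflict crosses the end of the period. By Lemma 9, $u$ and $v$ are simply the sums of $\mathcal R_A(B)$ over each side's blocks of the period.

For a deviation that continues, Definition 10 counts both halves of a crossing penalty in the earlier period. Otherwise an adversarial block of round $T+1$ could fine an honest block of round $T$ while its own fine went uncounted.

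The *protocol run* is the run in which the adversary also references everything it knows, including its earlier blocks of the current round, and broadcasts at once. Let $u_0$ and $v_0$ be the payoffs in this run. A deviation is *effective* if some block of the period has a different past than in the protocol run with the same schedule. A strategy that is not effective for any $T$ produces the same reachability relation as the protocol.

We can now state the main theorem.

**Theorem 11.** *Under the assumptions of Section 2.3, let $T\ge p$ and $\lambda=\min\{p,b/(cp)\}$. Outside a set of schedules of probability $O(T)e^{-\Omega(\lambda)}$, the following holds for every adversarial strategy and every main chain held by an honest player after round $T+p^2$. The totals $u+v$ and $u_0+v_0$ are positive, and*
$$u\le u_0,\qquad\frac{u}{u+v}\le\frac{u_0}{u_0+v_0}.$$
*If the deviation is effective, both inequalities are strict.*

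The proof concludes the appendix. The error term matches the notion of negligible in [11]. The estimates there are $e^{-\Omega(p)}$ and $e^{-\Omega(b/(cp))}$ for a single block, and the factor $T$ accounts for all blocks of the period.

### 4.3 Nash Equilibria

The exceptional set in Theorem 11 is fixed before the strategy is chosen. Outside it, following the protocol is a best response for a coalition satisfying Section 2.3, whether it values amount or share. Every effective deviation is strictly worse. This is the sense in which we obtain the equilibrium of [11, Corollary 18]. We make no claim about the exceptional schedules, and hence none about an exact equilibrium in expectation.

### 4.4 Hurting Other Players

The proof also recovers [11, Corollary 19].

**Corollary 12.** *In the setting of Theorem 11, $v_0-v\le u_0-u$. That is, the honest players lose no more than the adversary does.*

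*Proof.* This is inequality (3) in the appendix. ∎

## 5 Related Work

The protocol, the reward scheme and the theorem are due to Sliwinski and Wattenhofer [11], whose proof is the only earlier one we know. We take from them the argument from symmetric penalties, and the idea of enclosing a block between two fresh blocks in Lemma 7. Their DAG builds on Lewenberg, Sompolinsky and Zohar [7].

### 5.1 GHOST

The chain selection rule is due to Sompolinsky and Zohar [12]. Playing uniquely successful rounds against adversarial blocks goes back to Garay, Kiayias and Leonardos [3]. Kiayias and Panagiotakos [6] applied this to subtree weights to prove the Fresh Block Lemma.

The general idea of tracking a lead in weight is therefore not ours. It also appears in the analyses of Li, Long and Yang [8] and of Gaži, Motaqy and Russell [5], which treat more general network delays. The minimum defining $g_V$ resembles the quantities used for longest chains by Gaži, Kiayias and Russell [4]. Our contribution here is an invariant that refers to a single view and has a short induction. It needs no record of withheld blocks or of their release times.

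### 5.2 Fruitchains

Pass and Shi [10] reward recent "fruits" and show that honest fruits are included before they expire. Lemma 7 plays the same role here. Their conclusion is an approximate equilibrium, whereas the penalties of [11] make effective deviations strictly costly.

### 5.3 Colordag

Abraham, Dolev, Eyal and Halpern [1] formulate best responses outside a small set of histories determined by the scheduler. Our use of a fixed schedule follows this viewpoint.

They also object to the scheme of [11] that an attacker who joins a fork of two honest blocks pays only half as much as the honest side. Under Definition 8, the attacker pays $2c$ and the honest side pays $4c$. In the round model, however, $2c$ of the honest penalty is also paid in the protocol run. The additional cost is $2c$ on each side, in agreement with Corollary 12. We claim nothing about their model with variable delays.

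## 6 Conclusions

In the round model of [11], the incentive theorem follows from two counting properties of the schedule. They keep the main chain supplied with permanent honest blocks, so honest work does not go stale and conflicts stay local. After that, a deviation can only forfeit adversarial blocks or add conflicts. Each of these costs the adversary at least as much as it costs all other players together.

## References

1. Abraham, I., Dolev, D., Eyal, I., Halpern, J.Y.: Colordag: An incentive-compatible blockchain. arXiv:2308.11379 (2023)
2. Eyal, I., Sirer, E.G.: Majority is not enough: Bitcoin mining is vulnerable. In: Financial Cryptography and Data Security (2014)
3. Garay, J., Kiayias, A., Leonardos, N.: The Bitcoin backbone protocol: Analysis and applications. In: EUROCRYPT (2015)
4. Gaži, P., Kiayias, A., Russell, A.: Tight consistency bounds for Bitcoin. Cryptology ePrint Archive, Report 2020/661 (2020)
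5. Gaži, P., Motaqy, Z., Russell, A.: A tight analysis of GHOST consistency. Cryptology ePrint Archive, Report 2024/1830 (2024)
6. Kiayias, A., Panagiotakos, G.: On trees, chains and fast transactions in the blockchain. In: LATINCRYPT (2017)
7. Lewenberg, Y., Sompolinsky, Y., Zohar, A.: Inclusive block chain protocols. In: Financial Cryptography and Data Security (2015)
8. Li, C., Long, F., Yang, G.: GHAST: Breaking confirmation delay barrier in Nakamoto consensus via adaptive weighted blocks. arXiv:2006.01072 (2020)
9. Nakamoto, S.: Bitcoin: A peer-to-peer electronic cash system (2008)
10. Pass, R., Shi, E.: FruitChains: A fair blockchain. In: PODC (2017)
11. Sliwinski, J., Wattenhofer, R.: Better incentives for proof-of-work. arXiv:2206.10050 (2022)
12. Sompolinsky, Y., Zohar, A.: Secure high-rate transaction processing in Bitcoin. In: Financial Cryptography and Data Security (2015)

## Appendix

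## A Proofs

**Proof of Lemma 4.** We use induction on $|V|$ and, for fixed $V$, on the depth of $B$.

First, $B$ is an ancestor of every block of $H$. This is clear for genesis. Otherwise $\tau(P(B))\le\tau(B)$ gives $g_V(P(B))\ge g_V(B)>0$, and we apply the lemma to $P(B)$. Also, $g_V(B)>0$ means that $V$ has a solo block mined after round $\tau(B)$. So $H$ was mined after round $\tau(B)$, and $B\notin H$.

Fix $Z\in H$, and let $X$ be the child of $B$ that is an ancestor of $Z$. For a set $K$ of blocks, consider the statement
$$w_K(X)-w_K(Y)\ge g_K(B)\quad\text{for every child }Y\ne X\text{ of }B.\tag{1}$$
We establish it for three growing sets.

*The set $K=\mathit{past}(Z)\setminus\{Z\}$.* This is a smaller view. It has a main chain that ends in $P(Z)$ and so passes through $B$. If $g_K(B)>0$, then (1) is the induction hypothesis. Otherwise (1) holds because its left side is non-negative: either $X$ is a heaviest child of $B$ in $K$, or $X=Z$ and $B$ has no child in $K$.

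*The set $K=V\setminus H$.* This arises from the previous set by adding only adversarial blocks. Add them one at a time. None of them raises the right side of (1). A block lowers the left side only if it descends from $Y$, and then by one. Such a block has the last honest ancestor of $B$ in its past, so it was mined after round $\tau(B)$ and also lowers the right side by one. Hence (1) is preserved.

*The set $K=V$.* If $H=\{Z\}$, then $Z$ is solo, and adding it raises both sides of (1) by one. If $|H|\ge2$, then no block of $H$ is solo, so $g_{V\setminus H}(B)=g_V(B)>0$. By (1), $X$ is then the unique heaviest child of $B$ in $V\setminus H$. It is therefore the same child for every choice of $Z\in H$, and adding $H$ raises only the left side.

In both cases, (1) holds for $V$ and $X$ is an ancestor of every block of $H$. ∎

**Proof of Lemma 7.** Let $B$ be a prompt block of round $r\le T$. Let $F=F_{r-\Delta-1}$ if $r>\Delta$, and let $F$ be genesis otherwise. By Lemma 5 and promptness, $F$ is an ancestor of $B$, and $B\in\mathit{past}(F_r)$.

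Both $F$ and $F_r$ are on the chain. So $M(B)$ and $\mathit{LCA}(B,M(B))$ lie on its segment from $F$ to $F_r$. The blocks following $F$ on this segment were mined after round $r-\Delta$ and by round $r+\Delta$. By (G2), there are at most $4\Delta\le p$ of them. Hence $B$ is not stale. ∎

**Proof of Lemma 9.** The block $\mathit{LCA}(A,B)$ was mined by round $T$. It is followed on the chain by the $2p+1$ distinct blocks $F_T,F_{T+\Delta},\dots,F_{T+2p\Delta}$. This proves the first claim.

Any $C\in\bar S_A$ is comparable with every block of the chain, except possibly those strictly between $\mathit{LCA}(C,M(C))$ and $M(C)$. There are at most $p-1$ of these.

Now let $C$ and $C'$ conflict, with $C$ mined in round $r\le T$. Among the $2p-1$ blocks $F_r,F_{r+\Delta},\dots,F_{r+(2p-2)\Delta}$, some block $F$ is comparable with both. If $C'$ were mined after round $r+(2p-1)\Delta$, then $F$ would be mined strictly between them. This would give $C\in\mathit{past}(F)\subseteq\mathit{past}(C')$, a contradiction.

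So every block of $X_A(B)$ is mined within $(2p-1)\Delta$ rounds of $B$, before or after. Thus $X_A(B)\cup\{B\}$ comes from at most $4p\Delta$ consecutive rounds among $1,\dots,N$. By (G2),
$$|X_A(B)|<8p\Delta\le b/(2c).\qquad∎$$

**Proof of Theorem 11.** Since $N\le3T\Delta$, Lemma 2 shows that the schedule is good except with probability $O(T)e^{-\Omega(\lambda)}$. Fix a good schedule. Let $h_t$ and $a_t$ be the numbers of honest and adversarial blocks of round $t$. For $t\le T$, (G2) gives $ch_t\le2c\Delta<b$.

Call a pair of blocks *forced* if they are mined in the same round and are not both adversarial. A forced pair is incomparable in every run.

*The protocol run.* Here every block has the largest past that the timing rules allow, so the incomparable pairs are exactly the forced ones.

Every block is also prompt. Indeed, the adversary's first block of a round extends a main chain of a view of that round. Extending a main chain by one block makes it the unique main chain, so the adversary's further blocks of that round descend from the first.

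Lemma 7 now gives
$$u_0=\sum_{t=1}^Ta_t(b-ch_t)\ge0,\qquad v_0=\sum_{t=1}^Th_t\bigl(b-c(h_t-1)-ca_t\bigr).$$
The expression $h_t(b-c(h_t-1))$ is non-negative, and it equals $b$ when $h_t=1$. Since $T\ge\Delta$, (G1) yields
$$v_0-u_0=\sum_{t=1}^T\Bigl(h_t\bigl(b-c(h_t-1)\bigr)-ba_t\Bigr)>0.\tag{2}$$

*The amount.* Consider any other run. By Lemma 7, all honest blocks of the period still belong to $\bar S_A$. Honest blocks of different rounds are always comparable. The payoffs therefore differ from those of the protocol run by only two kinds of changes.

1. An adversarial block of a round $t\le T$ is missing from $\bar S_A$. Its base reward and its $h_t$ forced conflicts disappear. The adversary loses $b-ch_t>0$, and the honest players lose nothing.
2. A conflict that is not forced appears. At least one of its blocks is adversarial. The adversary loses at least $c$, and the honest players lose at most $c$.

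Writing $L=u_0-u$ and summing over the changes, we get
$$L\ge0,\qquad v_0-v\le L,\tag{3}$$
with $L>0$ if there is any change.

Suppose the deviation is effective. Pasts in the protocol run are maximal, so there are blocks $B,C$ of the period with $C\in\mathit{past}(B)$ in the protocol run but not in this run. The pair is not forced. It is incomparable in this run, because the timing rules exclude $B\in\mathit{past}(C)$. Either one of the two blocks is missing from $\bar S_A$, or they conflict. In both cases $L>0$.

*The share.* By (2), $u_0+v_0>0$. Each counted conflict costs $2c$ in total and involves a block of the period. Lemma 9 therefore gives
$$u+v\ge\sum_B\bigl(b-2c\,|X_A(B)|\bigr)>0,$$
where $B$ ranges over the blocks of the period in $\bar S_A$. There is at least one such block, by (G1) and Lemma 7.

Finally, (3) and $u_0\ge0$ imply
$$\frac{u_0}{u_0+v_0}-\frac{u}{u+v}=\frac{u_0v-uv_0}{(u_0+v_0)(u+v)}\ge\frac{L\,(v_0-u_0)}{(u_0+v_0)(u+v)}.$$
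By (2), the right side is non-negative, and it is positive when the deviation is effective. ∎
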